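# On the Query Complexity of Training Data Reconstruction in Spaces of Exponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many queries to an $\epsilon$-metric differentially private learner an adversary needs before it can reconstruct a training sample with *any* finite worst-case error. In a finite-dimensional normed space, one query can suffice. On a Gromov hyperbolic space whose balls grow like $e^{hR}$, we prove that *the answer is exactly $\lfloor h/\epsilon\rfloor+1$, for every $\epsilon>0$*. This covers hyperbolic space, regular trees and all non-elementary hyperbolic groups. On these spaces, for $\epsilon\le1$, the query complexity of attaining error $\beta$ is $\Theta\big(\frac1\epsilon+\frac1{\epsilon^2\beta}+\frac1{\epsilon^2\beta^2}\big)$. Beyond hyperbolic spaces, growth does not determine the answer. For $d\times d$ covariance matrices with the Thompson metric, the growth rate is $\lfloor d^2/4\rfloor$, but for small $\epsilon$ finite error takes $\Theta(d^3/\epsilon)$ queries. On some graphs of degree at most four, no number of queries suffices for small $\epsilon$.

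## 1 Introduction

A trained model can reveal its training samples, particularly to an adversary who already knows all but one of them (Balle et al., 2022). Differential privacy limits such reconstruction attacks (Guo et al., 2022), but its protection weakens each time the learner is run again. Mukherjee and Lokam (2023) therefore measure protection by *query complexity*: the number of independent outputs an adversary must see to bring its root mean squared error down to a tolerance $\beta$.

Their work also treats unbounded data domains, using metric differential privacy. They state a lower bound of $\Omega(\tilde d/\epsilon^2\beta^2)$ queries for locally compact spaces, where $\tilde d$ is the metric entropy of the unit ball, and they study its tightness in Euclidean space. This bound vanishes as $\beta\to\infty$. That is the correct behavior in a normed space, where a single output with density proportional to $e^{-\epsilon\|\cdot-z\|}$ locates the target $z$ with finite error.

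Other domains behave differently at large scales. Hierarchical data is privatized in hyperbolic space (Feyisetan et al., 2019), and covariance data in the space of positive definite matrices (Reimherr et al., 2021). In both, the volume of a ball grows exponentially with its radius, at some rate $h$. When $\epsilon\le h$, the function $e^{-\epsilon\rho(\cdot,z)}$ is not even integrable. It is then unclear whether any private learner allows finite worst-case error, however often it is queried. This suggests a question that comes before any question about rates: *"On an unbounded domain, how many queries does it take for the worst-case reconstruction error to become finite?"*

### 1.1 Contributions

Our lower bounds hold for every learner and every adversary. Our upper bounds construct a learner and an adversary, and so show that privacy alone guarantees nothing stronger.

**Reconstruction Attacks on Hyperbolic Spaces.** Basic composition and a standard packing argument show that finite error requires $n\epsilon>h$. One might expect this to be loose, since $n$ queries separate nearby targets only about as well as one query with parameter $\sqrt n\,\epsilon$. Our main result is that it is exact.

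**Theorem 1 (Hyperbolic Spaces (Informal)).** *On a hyperbolic space with growth rate $h$, some $\epsilon$-metric DP learner admits an $n$-query attack with finite worst-case error if and only if $n\epsilon>h$. For $\epsilon\le1$, attaining error $\beta$ takes $\Theta\big(\frac1\epsilon+\frac1{\epsilon^2\beta}+\frac1{\epsilon^2\beta^2}\big)$ queries.*

**Reconstruction Attacks Beyond Hyperbolic Spaces.** The space of covariance matrices is a higher-rank relative of hyperbolic space. There the packing bound is off by a factor of $d$.

**Theorem 2 (Covariance Matrices (Informal)).** *On $d\times d$ positive definite matrices with the Thompson metric, the growth rate is $\Theta(d^2)$, but for small $\epsilon$ finite error takes $\Theta(d^3/\epsilon)$ queries.*

We also observe that if finite error is attainable for every $\epsilon$, then the domain embeds coarsely in Hilbert space. Hence there are domains with $\tilde d=O(1)$ whose query complexity is infinite.

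## 2 Notation and Preliminaries

Throughout, $(\mathcal Z,\rho)$ is an unbounded geodesic metric space whose closed balls $B(x,R)$ are compact. Graphs are viewed as metric spaces with edges of unit length. We fix a base point $o$ and a maximal $1$-separated set $Y\ni o$, and write $|x|=\rho(o,x)$.

Unless stated otherwise, the positive constants $c,C$ and those hidden in $O,\Omega,\Theta$ depend only on the space. They may change from line to line.

### 2.1 Growth and Hyperbolicity

We say that $\mathcal Z$ has *growth at most $h$* if $|Y\cap B(x,R)|\le Ce^{hR}$ for all $x$ and $R\ge0$. It has *growth exactly $h$* if, in addition, $|Y\cap B(o,R)|\ge ce^{hR}$ for all $R\ge0$. We always take $h>0$. The space is *locally doubling* if every ball of radius $r\le1$ is covered by $C$ balls of radius $r/2$.

The *Gromov product* is $(x|y)=\frac12(|x|+|y|-\rho(x,y))$. In a tree, it is the depth at which the paths from $o$ to $x$ and to $y$ separate. The space is *hyperbolic* if there is $\delta\ge0$ such that
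$$(x|y)\ge\min\{(x|w),(w|y)\}-\delta\qquad\text{for all }x,y,w.$$

The following spaces are hyperbolic and locally doubling, and have growth exactly $h$:

- hyperbolic space $\mathbb H^d$ for $d\ge2$, with $h=d-1$;
- the $(q+1)$-regular tree for $q\ge2$, with $h=\ln q$;
- any Cayley graph of a non-elementary hyperbolic group, with $h$ its exponential growth rate (Coornaert, 1993).

### 2.2 Metric Differential Privacy

As in Mukherjee and Lokam (2023), all training samples except the target $z$ are fixed and known. We therefore identify a learner $\mathcal M$ with its family of output laws $(P_z)_{z\in\mathcal Z}$. The learner is *$\epsilon$-metric differentially private*, or $\epsilon$-mDP (Chatzikokolakis et al., 2013), if
$$P_x(E)\le e^{\epsilon\rho(x,y)}P_y(E)\qquad\text{for all }x,y\text{ and all events }E.$$

## 3 The Privacy Game and Its Finiteness Threshold

We use the game of Mukherjee and Lokam (2023) without modification.

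**Learner** fixes $\mathcal M$, which is public, and holds an arbitrary target $z\in\mathcal Z$.

**Adversary** receives independent outputs $\omega_1,\dots,\omega_n\sim P_z$ and returns a point $\mathcal A(\omega_{1:n})\in\mathcal Z$.

The value of the game is
$$\mathcal V(\mathcal M,n)=\inf_{\mathcal A}\sup_{z\in\mathcal Z}\mathbb E\big[\rho(\mathcal A(\omega_{1:n}),z)^2\big].$$
We study the *query complexity* and the *finiteness threshold*,
$$\mathsf Q(\epsilon,\beta)=\min\{n:\mathcal V(\mathcal M,n)\le\beta^2\text{ for some }\epsilon\text{-mDP }\mathcal M\},\qquad \mathsf Q(\epsilon)=\min_{\beta<\infty}\mathsf Q(\epsilon,\beta),$$
with $\min\emptyset=\infty$. Thus every $\epsilon$-mDP learner has $\mathcal V(\mathcal M,n)=\infty$ for $n<\mathsf Q(\epsilon)$. This is a statement about the worst target, and does not say that each individual target is safe.

## 4 Data Reconstruction Attacks on Hyperbolic Spaces

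We begin with a lower bound that needs no hyperbolicity. It is proved in Appendix B.1.

**Theorem 3 (Lower Bounds under Exponential Growth).** *Suppose $\mathcal Z$ has growth exactly $h$. If $n\epsilon\le h$, then $\mathcal V(\mathcal M,n)=\infty$ for every $\epsilon$-mDP learner. Moreover, for all $\epsilon,\beta>0$,*
$$\mathsf Q(\epsilon,\beta)\ge c\Big(\frac1\epsilon+\frac1{\epsilon^2\beta}+\frac1{\epsilon^2\beta^2}\Big).$$

The next two results match both parts. They are proved in Appendices B.2–B.4.

**Theorem 4 (Upper Bound at the Threshold).** *Suppose $\mathcal Z$ is hyperbolic with growth at most $h$. Whenever $n\epsilon>h$, there is an $\epsilon$-mDP learner with $\mathcal V(\mathcal M,n)<\infty$. Consequently, if the growth is exactly $h$, then*
$$\mathsf Q(\epsilon)=\lfloor h/\epsilon\rfloor+1\qquad\text{for every }\epsilon>0.$$

**Theorem 5 (Upper Bound for Every Tolerance).** *Suppose $\mathcal Z$ is hyperbolic and locally doubling, with growth at most $h$. For all $0<\epsilon\le1$ and $\beta>0$,*
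$$\mathsf Q(\epsilon,\beta)\le C\Big(\frac1\epsilon+\frac1{\epsilon^2\beta}+\frac1{\epsilon^2\beta^2}\Big).$$

**Three Regimes.** For $\beta\le1$, the rate is the Euclidean one, $1/\epsilon^2\beta^2$. For $1\le\beta\le1/\epsilon$, the adversary must distinguish $e^{\Theta(\beta)}$ candidates at distance $\Theta(\beta)$, and the rate becomes $1/\epsilon^2\beta$. Beyond $\beta=1/\epsilon$, tolerating more error saves only a constant factor.

**Dimension Dependence.** The threshold has no hidden constants. In $\mathbb H^d$ it is $\lfloor(d-1)/\epsilon\rfloor+1$, whereas in $\mathbb R^d$ it is $1$.

### 4.1 Comparison to Prior Work

For a fixed hyperbolic space as above, the lower bound of Mukherjee and Lokam (2023) has order $1/\epsilon^2\beta^2$. Theorem 3 improves it by a factor of order $\beta+\epsilon\beta^2$ when $\beta\ge1$, and Theorem 5 shows that no further improvement is possible. Our proofs do not use their theorems.

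Theorem 3 uses standard tools, including the packing argument of Hardt and Talwar (2010). For $n=1$ on $\mathbb H^d$, Theorem 4 follows from the Riemannian Laplace mechanism (Reimherr et al., 2021). The new case is $\epsilon\le h$, where that mechanism does not exist. We know of no earlier learner on $\mathbb H^d$ that was shown to give finite error in this range, for any $n$.

## 5 Data Reconstruction Attacks Beyond Hyperbolic Spaces

For $d\ge2$, let $\mathcal P_d$ be the real positive definite $d\times d$ matrices, with the *Thompson metric*
$$\rho(\Sigma,\Sigma')=\min\{r:e^{-r}\Sigma\preceq\Sigma'\preceq e^r\Sigma\}.$$
The maps $\Sigma\mapsto g\Sigma g^\top$, for invertible $g$, are isometries. In terms of the log-eigenvalues $a\in\mathbb R^d$, the invariant volume has density proportional to $\prod_{i<j}\sinh(|a_i-a_j|/2)$. A ball of radius $R$ therefore has volume $e^{hR+o(R)}$, where $h=\lfloor d^2/4\rfloor$.

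In particular, the Laplace mechanism gives $\mathsf Q(\epsilon)=1$ for $\epsilon>h$. For small $\epsilon$, however, a much larger total budget $n\epsilon$ is needed. The following results are proved in Appendix C.

**Theorem 6 (Lower Bound for Covariance Matrices).** *For every $d\ge2$ there is $\epsilon_d>0$ such that, on $\mathcal P_d$,*
$$\mathsf Q(\epsilon)\ge\frac{d^3-d}{48\,\epsilon}\qquad\text{for all }0<\epsilon\le\epsilon_d.$$

**Theorem 7 (Upper Bound for Covariance Matrices).** *There is an absolute constant $C$ such that, on $\mathcal P_d$, we have $\mathsf Q(\epsilon)\le Cd^3/\epsilon$ for all $d\ge2$ and $0<\epsilon\le1$.*

**Proposition 8 (An Obstruction to Finiteness).** *If $\mathsf Q(\epsilon)<\infty$ for every $\epsilon>0$, then there is a $1$-Lipschitz map $F$ from $\mathcal Z$ to a Hilbert space such that $\|F(x)-F(y)\|\to\infty$ uniformly as $\rho(x,y)\to\infty$. Consequently, some connected graph of degree at most four has $\mathsf Q(\epsilon)=\infty$ for all sufficiently small $\epsilon$.*

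**Scope.** We do not claim a converse to Proposition 8, and we do not estimate $\epsilon_d$. The affine-invariant Riemannian metric on $\mathcal P_d$ lies between $\rho$ and $\sqrt d\,\rho$. For that metric and small $\epsilon$, our results place $\epsilon\mathsf Q(\epsilon)$ between orders $d^{5/2}$ and $d^3$, and we leave this gap open. We make no claims about computational efficiency.

## 6 Proof Sketch

### 6.1 Upper Bounds

Consider a rooted tree, and scatter obstacles along its edges as a Poisson process of rate $\epsilon$. The learner erases the obstacles on the path from the root towards $z$, stops an exponentially distributed distance short of $z$, and publishes what remains. Moving $z$ down by $r$ multiplies the likelihood by at most $e^{\epsilon r}$. If the stopping distance also has rate $\epsilon$, the factor is at least $e^{-\epsilon r}$. So the learner is private.

The adversary superimposes $n$ outputs and returns the deepest point reachable from the root. There are about $e^{hk}$ false branches of length $k$, and each is clear with probability $e^{-n\epsilon k}$. They die out when $n\epsilon>h$.

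In a general hyperbolic space, nearby points have slightly different paths to the root, so we soften the edges of the obstacles. The two paths converge exponentially fast towards the root. By placing obstacles far enough above the target, we make the extra privacy cost as small as we wish.

For $\mathcal P_d$, we slice the space into copies of the unitriangular group. Each slice sits inside a hyperbolic space, with distances shortened by a factor $O(d)$. We run the obstacle learner on each slice and glue the results.

### 6.2 Lower Bound for Covariance Matrices

Consider unitriangular matrices whose $(i,j)$ entry has size at most $L^{j-i}$. They fill a volume $L^{\Theta(d^3)}$. There is a random step of length only $O(\ln L)$ whose repeated application spreads over a region of this size.

Averaging over a single such step already makes functions slightly smooth. When $\epsilon$ is small, this is enough to make the learner's averaged likelihood nearly constant on sets of volume $L^{\Theta(d^3)}$. By privacy, averaging changes the likelihood by a factor of at most $L^{O(\epsilon)}$. Each query thus supplies $O(\epsilon\ln L)$ of the $\Theta(d^3\ln L)$ nats needed.

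## Appendix A. Additional Notation and Technical Lemmas

The Hellinger affinity $\mathsf{Aff}(P,P')=\int\sqrt{dP\,dP'}$ is multiplicative over products.

For an $\epsilon$-mDP learner, we use versions of $p_z=dP_z/dP_o$ for which $z\mapsto\ln p_z(\omega)$ is $\epsilon$-Lipschitz for every $\omega$. To obtain them, choose densities on a countable dense subset of $\mathcal Z$, discard a null set, and extend by continuity.

**Lemma 9 (Divergence Bounds).** *Let $\mathcal M$ be $\epsilon$-mDP, let $x\ne y$, and put $u=\epsilon\rho(x,y)$.*

*(a) $\int(dP_x/dP_y)^2dP_y\le e^{u^2}$, $\ \mathsf{KL}(P_x\|P_y)\le u^2$, and $\mathsf{Aff}(P_x,P_y)\ge e^{-u^2/2}$.*

*(b) For every event $E$, $\ \mathsf{Aff}(P_x,P_y)\le\sqrt{P_x(E)}+\sqrt{P_y(E^c)}$.*

*(c) $\mathsf{Aff}(P_x,P_y)^n\le4\sqrt{\mathcal V(\mathcal M,n)}/\rho(x,y)$.*

*Proof.* Under $P_y$, the ratio $X=dP_x/dP_y$ has mean one and lies in $[e^{-u},e^u]$. Expanding $\mathbb E(e^u-X)(X-e^{-u})\ge0$ gives $\mathbb EX^2\le2\cosh u-1\le e^{u^2}$. The rest of (a) follows from Jensen's inequality.

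Part (b) is Cauchy–Schwarz on $E$ and on $E^c$. For (c), apply (b) to the $n$ outputs and the adversary's coins, with $E=\{\rho(\mathcal A,x)\ge\rho(x,y)/2\}$, and use Markov's inequality. ∎

**Lemma 10 (Maximum Likelihood Attack).** *Let every point of $\mathcal Z$ lie within $\sigma$ of a set $\mathcal N$, where $|\mathcal N\cap B(x,R)|\le Ae^{\gamma R}$ for all $x,R$. Let $\mathcal M$ be $\epsilon$-mDP with $\mathsf{Aff}(P_x,P_y)\le e^{-\kappa\rho(x,y)}$ whenever $\rho(x,y)\ge r_0$. If $n\kappa\ge2\gamma>0$, then maximum likelihood over $\mathcal N$ satisfies, for all $z$ and $r\ge r_0$,*
$$P_z^n[\rho(\mathcal A,z)>r+\sigma]\le\sqrt{2A}\,\exp\big(n\epsilon^2\sigma^2/2-n\kappa r/4\big).$$

*Proof.* Choose $w\in\mathcal N$ within $\sigma$ of $z$. Under $P_w^n$, a point $y$ has likelihood at least that of $w$ with probability at most $\mathsf{Aff}(P_w,P_y)^n$. Summing over $y\in\mathcal N$ with $\rho(w,y)>r$ gives at most
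$$\int_r^\infty n\kappa e^{-n\kappa R}Ae^{\gamma R}\,dR\le2Ae^{-n\kappa r/2}.$$
In particular, a maximizer exists almost surely. Finally, Cauchy–Schwarz and Lemma 9(a) give $P_z^n(E)\le e^{n\epsilon^2\sigma^2/2}P_w^n(E)^{1/2}$ for every event $E$. ∎

We use the following result of Bonk et al. (2001, Lemma 4.10). If $\mathcal Z$ is hyperbolic, there are $\alpha>0$, $C_0\ge1$ and a metric $\hat\rho$ on $\mathcal Z$ such that
$$C_0^{-1}\hat\rho(x,y)\le e^{-\alpha(x|y)}\min\{1,\rho(x,y)\}\le C_0\hat\rho(x,y).\tag{1}$$

**Lemma 11 (Smooth Ancestors).** *Let $\mathcal Z$ be hyperbolic with growth at most $h$. There is a constant $C_1$ such that, for every $s\in\mathbb R$, some finite family $\mathcal B_s$ of functions $\varphi:\mathcal Z\to[0,1]$ satisfies:*

*(a) At each point, at most $C_1$ of the functions are nonzero.*

*(b) If $|x|\ge s$, then $\varphi(x)=1$ for some $\varphi\in\mathcal B_s$.*

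*(c) $|\varphi(x)-\varphi(y)|\le C_1e^{\alpha(s-(x|y))}\min\{1,\rho(x,y)\}$.*

*(d) If $\varphi(x),\varphi(y)>0$ and $\rho(x,y)\ge1$, then $(x|y)\ge s-C_1$.*

*Proof.* For $s\le0$, take the single function $1$. For $s>0$, put $r=C_0e^{-\alpha(s-1)}$. For each $w\in Y$ with $s-1\le|w|\le s+1$, include
$$\varphi_w(x)=\min\{1,(2-\hat\rho(x,w)/r)_+\}.$$

If $|x|\ge s$, choose $w\in Y$ within $1$ of the point at depth $s$ on a geodesic $[o,x]$. Then $(x|w)\ge s-1$, and (1) gives (b).

Each $\varphi_w$ is $r^{-1}$-Lipschitz for $\hat\rho$, and its support has $\hat\rho$-diameter at most $4r$. So (1) gives (c) and (d).

If $w\ne w'$ and $\varphi_w(x),\varphi_{w'}(x)>0$, then $\hat\rho(w,w')\le4r$. Hence $(w|w')\ge s-C$ and $\rho(w,w')\le2C+2$. The growth bound gives (a). ∎

## Appendix B. Analysis of Data Reconstruction on Hyperbolic Spaces

### B.1 Reconstruction Lower Bound: Proof of Theorem 3

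Suppose $\mathcal V(\mathcal M,n)<\infty$. Then some adversary and some $r$ satisfy $P_y^n[\mathcal A\in B(y,r)]\ge1/2$ for all $y$. By privacy and the upper growth bound,
$$\frac12\sum_{y\in Y}e^{-n\epsilon|y|}\le\sum_{y\in Y}P_o^n[\mathcal A\in B(y,r)]\le Ce^{hr}.$$
On the other hand,
$$\sum_{y\in Y}e^{-h|y|}=\int_0^\infty he^{-hR}\,|Y\cap B(o,R)|\,dR=\infty.$$
Hence $n\epsilon>h$.

Now suppose $\mathcal V(\mathcal M,n)\le\beta^2$. For two points at distance $8\beta$, Lemma 9(a,c) gives $e^{-32n\epsilon^2\beta^2}\le1/2$. Thus $n\ge c/\epsilon^2\beta^2$, which also gives $n\ge c/\epsilon^2\beta$ when $\beta\le1$.

For $\beta\ge1$, take a maximal subset $\mathcal N$ of $Y\cap B(o,R)$ with pairwise distances exceeding $4\beta$. The growth bounds give $|\mathcal N|\ge ce^{h(R-4\beta)}$, so $\ln|\mathcal N|\ge4\beta$ for a suitable $R=C\beta$. An adversary with squared error at most $2\beta^2$ identifies each point of $\mathcal N$ with probability at least $1/2$. Fano's inequality yields
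$$\beta\le\tfrac12\ln|\mathcal N|-\ln2\le n\max_{y\in\mathcal N}\mathsf{KL}(P_y\|P_o)\le n\epsilon^2R^2.$$
Therefore $n\ge c/\epsilon^2\beta$. ∎

### B.2 The Obstacle Learner

Let $\mathcal Z$ be hyperbolic with growth at most $h$, and fix $0<\lambda<\mu<\epsilon$.

**Obstacles.** Put
$$m=\max\{1,4\mu/\alpha\},\qquad\eta=\tfrac14\min\{e^{-\lambda}-e^{-\mu},\,e^{-\mu}\}.$$
Let $f:\mathbb R/\mathbb Z\to[0,1]$ equal $1$ on an arc of length $e^{-\mu}-2\eta/(m+1)$, fall linearly to $0$ over length $\eta$ on each side, and vanish elsewhere. Then $f$ is $\eta^{-1}$-Lipschitz and $\int f^m=e^{-\mu}$. The closed $\eta$-neighborhood $\Gamma$ of its support has length at most $e^{-\lambda}$.

For a sufficiently large constant $C_2$, let $j$ be the least positive integer such that
$$C_2\,m\,\eta^{-1}e^{-\alpha j}\le\min\{1,\epsilon-\mu\}.\tag{2}$$

An output is an array $\omega=(U_{l,\varphi})$, indexed by *levels* $l=1,2,\dots$ and by $\varphi\in\mathcal B_{l-j}$. Under the reference law $P_*$, its entries are independent and uniform on $[0,1]$. Define
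$$\Theta_l(x)=\sum_{\varphi\in\mathcal B_{l-j}}U_{l,\varphi}\,\varphi(x)\bmod1,\qquad S_k(x)=\prod_{l=1}^kf(\Theta_l(x))^m,\qquad S_0=1.$$
By Lemma 11(b), the variables $\Theta_l(x)$ with $l\le\lceil|x|\rceil$ are independent and uniform under $P_*$. Thus $\mathbb E_*S_k(x)=e^{-\mu k}$ for $k\le\lceil|x|\rceil$. By Lemma 11(a,c), every output satisfies
$$\operatorname{dist}(\Theta_l(x),\Theta_l(y))\le Ce^{\alpha(l-j-(x|y))}\min\{1,\rho(x,y)\}.\tag{3}$$

**The Stopping Level.** For $t,u\ge0$, put
$$\Phi(t,u)=\tfrac12e^{-\mu t}\big(1+e^{2\mu\min\{t,u\}}\big).$$
The function $\ln\Phi$ is $\mu$-Lipschitz in $t$. In $u$, it is nondecreasing, $2\mu$-Lipschitz, and constant on $[t,\infty)$. If $T$ is exponential with rate $\mu$, direct integration gives
$$\mathbb E\,\Phi(t,\min\{T,s\})=e^{-\mu(t-s)}\qquad(0\le s\le t).$$

Define $c_{-1}=0$ and, for $k\ge0$,
$$c_k(t)=\mathbb E[\Phi(t,T)\mid\lfloor T\rfloor=k],\qquad b_k(t)=c_k(t)-c_{k-1}(t).$$
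Then $b_k(t)\ge0$, and $b_k(t)=0$ for $k>\lceil t\rceil$. Also $\sum_kb_k(t)e^{-\mu k}=\mathbb E\,c_{\lfloor T\rfloor}(t)=1$.

Let $K$ take the value $k$ with probability $b_k(t)e^{-\mu k}$. For integers $1\le s\le t$,
$$\mathbb P[K<s]=\mathbb E\,c_{\min\{\lfloor T\rfloor,s-1\}}(t)\le\mathbb E\,\Phi(t,\min\{T,s\})=e^{-\mu(t-s)}.\tag{4}$$
The bound $\mathbb P[K<s]\le e^{-\mu(t-s)}$ is trivial for all other integers $s$.

**The Learner.** On input $x$, draw $K$ as above with $t=|x|$. Then output an array with density $e^{\mu K}S_K(x)$ relative to $P_*$, without revealing $K$. The resulting law $P_x$ has density $p(x,|x|)$, where
$$p(x,t)=\sum_{k\ge0}b_k(t)S_k(x)>0.$$

**Claim: The Learner Is $\epsilon$-mDP.** For any integer $J\ge t$, summation by parts gives
$$p(x,t)=\sum_{k<J}c_k(t)\big(S_k(x)-S_{k+1}(x)\big)+c_J(t)S_J(x).$$
This is a convex combination of the $c_k(t)$ with weights independent of $t$. Hence $\ln p(x,t)$ is $\mu$-Lipschitz in $t$.

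Next fix $t$, and regard $p$ as a function of the variables $f_l=f(\Theta_l(x))\in[0,1]$, for $1\le l\le\lceil t\rceil$. Write $p=A_l+f_l^mB_l$, where $A_l>0$ and $B_l\ge0$ do not depend on $f_l$. Then
$$A_l\ge S_{l-1}c_{l-1}(t)\ge S_{l-1}\Phi(t,l-1),\qquad B_l\le S_{l-1}\Phi(t,t).$$
So $B_l/A_l\le e^{2\mu(t-l+1)}$. Since $A_l+f_l^mB_l\ge A_l^{1/m}(f_l^mB_l)^{1-1/m}$, we obtain
$$0\le\frac{\partial\ln p}{\partial f_l}\le m\Big(\frac{B_l}{A_l}\Big)^{1/m}\le m\,e^{\alpha(t-l+1)/2}.$$

Now let $\rho(x,y)\le1$ and $t=|x|$, so that $(x|y)\ge t-1$. Changing the variables one at a time, and using (3) and then (2),
$$|\ln p(x,t)-\ln p(y,t)|\le Cm\eta^{-1}e^{-\alpha j}\rho(x,y)\sum_{l\le\lceil t\rceil}e^{-\alpha(t-l)/2}\le(\epsilon-\mu)\rho(x,y).$$
Replacing $p(y,t)$ by $p(y,|y|)$ costs at most a further $\mu\rho(x,y)$. This proves privacy at distances up to $1$. Subdividing a geodesic proves it at all distances. ∎

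**False Branches.** Let $\rho(x,y)\ge1$, and consider a level $l$ with $(x|y)+j+C_1<l\le|y|$. By Lemma 11(b,d), some $\varphi\in\mathcal B_{l-j}$ has $\varphi(y)=1$ and $\varphi(x)=0$.

On input $x$ and conditionally on $K$, the levels are independent, and the density does not involve this $U_{l,\varphi}$. The variables $\Theta_l(y)$ at such levels are therefore independent and uniform. For every real $s\le|y|$, it follows that
$$P_x[\Theta_l(y)\in\Gamma\text{ for all }l\le s]\le e^{-\lambda(s-(x|y)-j-C_1-1)}.\tag{5}$$

**Lemma 12 (Decay of Affinity).** *If $\mathcal Z$ is hyperbolic with growth at most $h$, then for every $0<\epsilon\le1$ some $\epsilon$-mDP learner satisfies $\mathsf{Aff}(P_x,P_y)\le Ce^{-\epsilon\rho(x,y)/32}$ for all $x,y$.*

*Proof.* Take $\lambda=\epsilon/4$ and $\mu=\epsilon/2$. Then $m=O(1)$ and $\eta=\Theta(\epsilon)$, so $j=O(\ln(2/\epsilon))$ and $\epsilon j=O(1)$.

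We may assume $\rho(x,y)\ge1$ and $|y|\ge|x|$. Then $\Delta=|y|-(x|y)\ge\rho(x,y)/2$. Let $E$ be the event in (5) with $s=\lfloor|y|-\Delta/2\rfloor$, so that $P_x(E)\le Ce^{-\lambda\Delta/2}$.

On input $y$, the event $E$ holds almost surely when $K\ge s$. So (4) gives $P_y(E^c)\le e^{-\mu\Delta/2}$. Apply Lemma 9(b). ∎

### B.3 Upper Bound at the Threshold: Proof of Theorem 4

Use the obstacle learner with $h/n<\lambda<\mu<\epsilon$. In this proof, constants may depend on these parameters and on $n$, but not on the target $x$. Put $t=|x|$ and $\Delta(y)=|y|-(x|y)$.

**Reconstruction Adversary.** Call $y\in Y$ *open* if, in each of the $n$ outputs, $\Theta_l(y)\in\Gamma$ for all $l\le|y|$. The point $o$ is always open. The adversary returns an open point $\hat y$ with $|\hat y|$ maximal, or $o$ if no maximum exists.

**There Is a Deep Open Point.** Let $K_1,\dots,K_n$ be the stopping levels, and put $s=\min\{t,K_1,\dots,K_n\}$ and $V=t-s$. By (4),
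$$\mathbb P[V>r]\le ne^{-\mu(r-1)}.$$

If $s\ge1$, choose $y_0\in Y$ within $1$ of the point at depth $s-1$ on $[o,x]$. Then $s-2\le|y_0|\le s$ and $(x|y_0)\ge s-2$. For $l\le s$, every output almost surely has $f(\Theta_l(x))>0$. By (2) and (3), $\Theta_l(y_0)$ is within $\eta$ of $\Theta_l(x)$. Hence $y_0$ is open.

If $s<1$, take $y_0=o$. In both cases there is an open point of depth at least $t-V-2$.

**Open Points Stay Near the True Path.** For any $y$, let $w$ be the point at depth $(x|y)$ on $[o,x]$. Hyperbolicity gives $(w|y)\ge(x|y)-\delta$, and hence
$$\rho(w,y)\le\Delta(y)+2\delta.\tag{6}$$
If $k\le\Delta(y)<k+1$ with $k\ge1$, then $\rho(x,y)\ge\Delta(y)\ge1$. By (5), such a point is open with probability at most $Ce^{-n\lambda k}$.

By (6) and the growth bound, at most $C(t+1)e^{hk}$ points of $Y$ have $k\le\Delta(y)<k+1$. Since $n\lambda>h$, almost surely only finitely many points are open. Thus $|\hat y|\ge t-V-2$, and
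$$\rho(x,\hat y)=t-|\hat y|+2\Delta(\hat y)\le V+2+2\Delta(\hat y).$$

Fix an integer $r\ge1$. If $|y|\ge t-r-2$ and $k\le\Delta(y)<k+1$, then $(x|y)\in[t-r-k-3,\,t]$. By (6), there are at most $C(r+k+4)e^{hk}$ such points in $Y$. Therefore
$$\mathbb P[\rho(x,\hat y)>3r+2]\le ne^{-\mu(r-1)}+C\sum_{k\ge r}(r+k+4)e^{-(n\lambda-h)k}.$$
The right side decays exponentially in $r$ and does not depend on $x$. Hence $\mathcal V(\mathcal M,n)<\infty$. The formula for $\mathsf Q(\epsilon)$ now follows from Theorem 3. ∎

### B.4 Upper Bound for Every Tolerance: Proof of Theorem 5

**Separating Functions.** We first construct, for every $r>0$, a random $1$-Lipschitz function $F_r:\mathcal Z\to\mathbb R$ such that
$$\mathbb P\big[|F_r(x)-F_r(y)|\ge cr\big]\ge\tfrac12\qquad\text{whenever }\rho(x,y)\ge C_3r.\tag{7}$$

It suffices to find a countable family of $C$-Lipschitz functions such that:

- at most $C$ of them are nonzero at each point;
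- each support has diameter less than $C_3r$;
- at each point, one of them is at least $r/2$.

Indeed, sum the functions with independent random signs and divide by a constant. Some function is at least $r/2$ at $x$ and vanishes at $y$. Conditioning on all the other signs gives (7).

For $r\le1$, use the functions $(2r-\rho(\cdot,w))_+$, with $w$ ranging over a maximal $r$-separated set. Local doubling and the growth bound control their overlap.

For $r>1$, use the functions
$$x\mapsto\varphi(x)\,\big(r-\big||x|-s-2r\big|\big)_+,\qquad s\in r\mathbb Z,\quad\varphi\in\mathcal B_s.$$
The three listed properties follow from Lemma 11(a), (d) and (b), respectively. On each support we have $|x|\ge s+r$. Lemma 11(c) thus gives Lipschitz constant $1+Cre^{-\alpha r}=O(1)$ at distances up to $1$, and hence at all distances.

**The Learner.** Fix $0<\sigma\le1/\epsilon$. Release two independent parts, each $(\epsilon/2)$-mDP:

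1. The output of the learner in Lemma 12, with parameter $\epsilon/2$.
2. An integer $i\ge0$ drawn with probability $2^{-i-1}$, the random function $F=F_{2^i\sigma}$, and $F(z)$ plus Laplace noise of scale $2/\epsilon$.

Write $R=\rho(x,y)$, and let $C_4$ be a large constant. If $R>C_4/\epsilon$, the first part has affinity at most $e^{-\epsilon R/128}\le e^{-\epsilon^2\sigma R/128}$.

If $C_3\sigma\le R\le C_4/\epsilon$, choose $r=2^i\sigma$ with $C_3r\le R<2C_3r$. Two Laplace laws of scale $1$ with centers $u$ apart have affinity $(1+u/2)e^{-u/2}\le1-c\min\{u,1\}^2$. By (7), the second part has affinity at most
$$1-c\,2^{-i}\epsilon^2r^2\le1-c'\epsilon^2\sigma R.$$
Altogether, $\mathsf{Aff}(P_x,P_y)\le e^{-\kappa R}$ for $R\ge C_3\sigma$, where $\kappa=c\epsilon^2\sigma$.

**The Adversary.** Take $\mathcal N=Y$ if $\sigma\ge1$, and a maximal $\sigma$-separated set otherwise. In the second case, local doubling bounds the number of its points in a ball of radius $R\le1$ by $C(1+R/\sigma)^C$. Combining this with the growth bound, in both cases
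$$|\mathcal N\cap B(x,R)|\le Ce^{\gamma R}\quad\text{for all }R,\qquad\text{where }\gamma=h+1/\sigma.$$

Apply Lemma 10 with $n=\lceil2\gamma/\kappa\rceil$. For $r\ge C\sigma$, its tail bound is at most $Ce^{-n\kappa r/8}\le Ce^{-r/(4\sigma)}$. So the squared error is at most $C_5^2\sigma^2$ for a constant $C_5$, while
$$n=O\Big(\frac1{\epsilon^2\sigma}+\frac1{\epsilon^2\sigma^2}\Big).$$
Choosing $\sigma=\min\{\beta/C_5,\,1/\epsilon\}$ completes the proof. ∎

## Appendix C. Analysis of Data Reconstruction Beyond Hyperbolic Spaces

Let $N$ be the group of upper triangular $d\times d$ matrices with unit diagonal. Lebesgue measure on the entries above the diagonal is invariant under left and right multiplication. We write $E_{ij}$ for the matrix units and $\|\cdot\|$ for the operator norm. For invertible $g,g'$,
$$\rho(gg^\top,g'g'^\top)=2\ln\max\{\|g^{-1}g'\|,\|g'^{-1}g\|\}.\tag{8}$$

For $L>0$, the dilation $u\mapsto u^{(L)}$ defined by $u^{(L)}_{ij}=L^{j-i}u_{ij}$ is an automorphism of $N$. It multiplies volume by $L^D$, where
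$$D=\sum_{i<j}(j-i)=\frac{d^3-d}{6}.$$

### C.1 Reconstruction Lower Bound: Proof of Theorem 6

Let $w_1,\dots,w_{d-1}$ be independent and uniform on $[-1,1]$, and set
$$X_1=\sum_{i\text{ odd}}w_iE_{i,i+1},\qquad X_2=\sum_{i\text{ even}}w_iE_{i,i+1},\qquad W=(I+X_1)(I+X_2).$$
Since $X_k^2=0$ and $\|X_k\|\le1$, both $W^{(L)}$ and its inverse have norm at most $(1+L)^2$.

On $L^2(N)$, define $(T\phi)(u)=\mathbb E\,\phi(uW)$ and $(R_b\phi)(u)=\phi(ub)$. The next estimate is of a kind due to Christ (1985) and Ric and Stein (1988). We include a proof by their method.

**Lemma 13 (Smoothing).** *There is $s=s(d)>0$ such that $\|(R_b-\mathrm{Id})T\|\le C\|b-I\|^s$ for all $b\in N$ with $\|b-I\|\le1$.*

*Proof.* Let $G=TT^*$. Then $(G^k\phi)(u)=\mathbb E\,\phi(u\Psi(w))$, where $\Psi$ is a product of $k$ factors of the form $WW'^{-1}$, all copies being independent. Here $w$ is uniform on a cube $[-1,1]^p$, and $\Psi:\mathbb R^p\to N$ is a polynomial map.

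With unrestricted real parameters, one factor can equal any $I+aE_{i,i+1}$. Iterated commutators of these give every $I+aE_{ij}$ with $i<j$, and products of boundedly many of those give all of $N$. We can therefore fix a power of two $k$ for which $\Psi$ is onto. By Sard's theorem, some minor $J$ of $D\Psi$ of order $\dim N$ is a nonzero polynomial.

Write $b=e^X$ with $X$ strictly upper triangular, so that $\|X\|\le C\|b-I\|$. By Cramer's rule, on $\{J\ne0\}$ there is a vector field $v$ with $(D\Psi)v=X\Psi$, such that $Jv$ is polynomial with coefficients $O(\|X\|)$.

For $0<\tau\le1$, choose a $(C/\tau)$-Lipschitz cutoff $\chi:[-1,1]^p\to[0,1]$. It vanishes where $|J|$ or the distance to the boundary is at most $\tau$, and equals one where both are at least $2\tau$. A nonzero polynomial satisfies $\mathbb P[|J(w)|\le\tau]\le C\tau^{s_0}$ for some $s_0\in(0,1]$ (Carbery and Wright, 2001). Thus $\mathbb E(1-\chi)\le C\tau^{s_0}$.

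Let $g:N\to[-1,1]$ be smooth, and put $g_\theta(w)=g(e^{\theta X}\Psi(w))$. Then $\partial_\theta g_\theta=v\cdot\nabla g_\theta$ on $\{J\ne0\}$. Integrating by parts,
$$\big|\partial_\theta\,\mathbb E[\chi g_\theta]\big|=\big|\mathbb E[g_\theta\operatorname{div}(\chi v)]\big|\le C\|X\|\tau^{-2}.$$
So the laws of $b\Psi$ and $\Psi$ are within $C(\tau^{s_0}+\|X\|\tau^{-2})$ in total variation. Put $B=R_b-\mathrm{Id}$ and $\tau=\|b-I\|^{1/3}$. Since right translations are isometries of $L^2(N)$,
$$\|BG^k\|\le C\|b-I\|^{s_0/3}.$$

Finally, $G$ is self-adjoint and $\|B\|\le2$. Hence
$$\|BT\|^2=\|BGB^*\|\le2\|BG\|,\qquad\|BG^i\|^2=\|BG^{2i}B^*\|\le2\|BG^{2i}\|.$$
Iterating gives $\|BT\|\le2\|BG^k\|^{1/(2k)}$. ∎

Put $\epsilon_d=s/(13d)$. Let $\mathcal M$ be $\epsilon$-mDP, with $\epsilon\le\epsilon_d$ and $n\epsilon<D/8$. Fix any adversary and any radius $r$.

**A Random Target.** Let $L$ be large, and define $z_L(u)=u^{(L)}(u^{(L)})^\top$. Draw $U,U'$ independently and uniformly from $\{u\in N:|u_{ij}|\le1\}$, and put $b=(U')^{(L^{-1/2})}$. Then $\|b-I\|\le dL^{-1/2}$. The target is $z_L(Ub)$.

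Define
$$\phi_\omega(u)=\frac{dP_{z_L(u)}}{dP_I}(\omega),\qquad\psi_\omega(u)=\mathbb E_W\,\phi_\omega(uW).$$
For each $u$, both are probability densities in $\omega$ relative to $P_I$. By (8) and privacy,
$$\phi_\omega(u)\le(1+L)^{4\epsilon}\psi_\omega(u).\tag{9}$$

Fix a compact set $\Omega\subset N$, independent of $L$, containing all possible values of $Ub$, $UW$ and $UbW$. For $u\in\Omega$, the matrix $u^{(L)}$ and its inverse have norm $O(L^{d-1})$. For large $L$, therefore,
$$L^{-2d\epsilon}\le\phi_\omega(u)\le L^{2d\epsilon}\qquad(u\in\Omega).\tag{10}$$

**The Averaged Likelihood Barely Depends on $b$.** For each $\omega$ and $b$, apply Lemma 13 to $\phi_\omega\mathbf 1_\Omega$. With Cauchy–Schwarz and (10), this gives
$$\mathbb E_U|\psi_\omega(Ub)-\psi_\omega(U)|\le CL^{2d\epsilon-s/2}.$$

Call $(\omega,U,b)$ *bad* if $\psi_\omega(Ub)>2\psi_\omega(U)$. In that case the difference exceeds $L^{-2d\epsilon}$. For fixed $\omega$, Markov's inequality bounds the probability of badness over $(U,b)$ by $CL^{4d\epsilon-s/2}$.

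The true joint law has density $\phi_\omega(Ub)\le L^{2d\epsilon}$ relative to the law in which $\omega\sim P_I$ is independent of $(U,b)$. Each query is thus bad with probability at most $CL^{6d\epsilon-s/2}$.

**Change of Measure.** If no query is bad, then (9) gives
$$\prod_{i=1}^n\phi_{\omega_i}(Ub)\le2^n(1+L)^{4n\epsilon}\prod_{i=1}^n\psi_{\omega_i}(U).$$
Under the product density on the right, the outputs and $U$ are independent of $b$.

Fix $U$ and the adversary's answer. By (8), the values of $b^{(L)}$ for which this answer is within $r$ of the target lie in a left translate of $\{u\in N:\|u\|\le e^r\}$. That set has finite volume $C_r$. But $b^{(L)}$ is uniform on a set of volume at least $L^{D/2}$. Consequently, under the true law,
$$\mathbb P[\rho(\mathcal A,z_L(Ub))\le r]\le CnL^{6d\epsilon-s/2}+2^n(1+L)^{4n\epsilon}C_rL^{-D/2}.$$
Both terms tend to zero as $L\to\infty$. The adversary's worst-case squared error is therefore at least $r^2$. Since $r$ was arbitrary, $\mathcal V(\mathcal M,n)=\infty$ whenever $n\epsilon<D/8=(d^3-d)/48$. ∎

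### C.2 Reconstruction Upper Bound: Proof of Theorem 7

In this proof, constants $c,C$ may depend on $d$ and $\epsilon$. They will not affect the number of queries. Put $\epsilon'=\epsilon/6$.

**Slices.** Every $x\in\mathcal P_d$ has a unique factorization $x=u\operatorname{diag}(e^{a(x)})u^\top$, with $u\in N$ and $a(x)\in\mathbb R^d$. The identity
$$e^{a_i(x)}=\min\{v^\top xv:v_1=\dots=v_{i-1}=0,\ v_i=1\}$$
shows that each $a_i$ is $1$-Lipschitz.

For $a\in\mathbb Z^d$, let $H_a=\{x:a(x)=a\}$. The point $x_a=u\operatorname{diag}(e^a)u^\top$ is a nearest point to $x$ in $H_a$, at distance $r_a(x)=\|a-a(x)\|_\infty$. Congruence by $\operatorname{diag}(e^{a/2})$ maps $H_0=\{uu^\top:u\in N\}$ isometrically onto $H_a$.

**A Learner on One Slice.** Let $\Lambda=\operatorname{diag}(-1,\dots,-d)$, and consider the group $S=\{ue^{t\Lambda}:u\in N,\ t\in\mathbb R\}$. Give it the left-invariant Riemannian metric $\rho_S$ in which $X+t\Lambda$ has squared length $\|X\|_F^2+t^2$, for strictly upper triangular $X$.

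The eigenvalues of $\operatorname{ad}\Lambda$ on the Lie algebra of $N$ are the positive numbers $j-i$. Heintze (1974) proved that an extension of a simply connected nilpotent group by $\mathbb R$, with all such eigenvalues positive, admits a left-invariant metric of negative curvature. Left-invariant Riemannian metrics are bi-Lipschitz equivalent, so $(S,\rho_S)$ is hyperbolic. As a homogeneous manifold, it also has at most exponential growth.

Identify $N\subset S$ with $H_0$. We claim that, on this set,
$$\frac{\rho}{3d}\le\rho_S\le\rho+C.\tag{11}$$
The map $g\mapsto gg^\top$ is equivariant. At the identity, it sends a unit vector $X+t\Lambda$ to a vector of length $\|X+X^\top+2t\Lambda\|\le3d$. This gives the first inequality.

For the second, let $v\in N$ and $t=\ln\|v\|\ge0$. Travel from $I$ to $e^{t\Lambda}$, then to $ve^{t\Lambda}$, then to $v$. The outer legs each have length $t$. The middle leg has bounded length, because every entry of $e^{-t\Lambda}ve^{t\Lambda}=v^{(e^{-t})}$ is at most one in absolute value. Now use (8) and left invariance.

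Apply Lemma 12 on $S$ with parameter $\epsilon'$, restrict to $H_0$, and transport to each $H_a$. By (11), we obtain densities $p_a(\omega|y)$ such that, for $y,y'\in H_a$,
$$p_a(\omega|y)\le Ce^{\epsilon'\rho(y,y')}p_a(\omega|y'),\qquad\mathsf{Aff}\big(p_a(\cdot|y),p_a(\cdot|y')\big)\le Ce^{-\kappa\rho(y,y')},\tag{12}$$
where $\kappa=\epsilon'/(96d)$.

**Gluing the Slices.** We use an envelope, in the spirit of the extension theorem of Borgs et al. (2018). For $x\in\mathcal P_d$, set
$$\tilde p(a,\omega|x)=\sup_{y\in H_a}e^{-3\epsilon'\rho(x,y)}p_a(\omega|y).$$
This is measurable in $\omega$, since the densities are continuous in $y$. For $y\in H_a$, we have $\rho(y,x_a)\le2\rho(x,y)$. So (12) gives
$$e^{-3\epsilon'r_a(x)}p_a(\omega|x_a)\le\tilde p(a,\omega|x)\le Ce^{-\epsilon'r_a(x)}p_a(\omega|x_a).$$

Summing over $a\in\mathbb Z^d$, the total mass of $\tilde p(\cdot|x)$ lies between two positive constants, uniformly in $x$. The logarithms of $\tilde p$ and of its total mass are both $3\epsilon'$-Lipschitz in $x$. Normalizing therefore yields an $\epsilon$-mDP learner $(P_x)$ with output $(a,\omega)$.

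Since $\rho(x_a,y_a)\ge\rho(x,y)-r_a(x)-r_a(y)$ and $\kappa<\epsilon'/2$, this learner satisfies
$$\mathsf{Aff}(P_x,P_y)\le Ce^{-\kappa\rho(x,y)}\sum_{a\in\mathbb Z^d}e^{-(\epsilon'/2-\kappa)(r_a(x)+r_a(y))}\le C'e^{-\kappa\rho(x,y)}.$$
Beyond some fixed distance, this is at most $e^{-\kappa\rho(x,y)/2}$. By the volume formula in Section 5, $\mathcal P_d$ has growth at most $d^2$. Lemma 10, with $\mathcal N=Y$, gives finite error as soon as $n\kappa/2\ge2d^2$. That is, $n=\lceil2304\,d^3/\epsilon\rceil$ queries suffice. ∎

### C.3 Proof of Proposition 8

For each $k\ge1$, take a $2^{-k}$-mDP learner with densities $p_x^{(k)}$ that has finite value at some number of queries. Define a map into a Hilbert sum of $L^2$ spaces by
$$F(x)=\bigoplus_{k\ge1}\Big(\sqrt{p_x^{(k)}}-\sqrt{p_o^{(k)}}\Big).$$
Then
$$\|F(x)-F(y)\|^2=\sum_{k\ge1}2\big(1-\mathsf{Aff}(P_x^{(k)},P_y^{(k)})\big).$$
By Lemma 9(a), the $k$th term is at most $4^{-k}\rho(x,y)^2$. By Lemma 9(c), each term tends to $2$ uniformly as $\rho(x,y)\to\infty$. This proves the first assertion.

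For the second, take $3$-regular graphs $G_1,G_2,\dots$ of increasing size with spectral gaps bounded away from zero. Join consecutive graphs by single edges, using distinct endpoints. Each $G_i$ is isometrically embedded in the resulting graph.

For any $1$-Lipschitz $F$, the spectral gap bounds the average of $\|F(x)-F(y)\|^2$ over pairs of vertices of $G_i$ by a constant. But most such pairs are at distance $\Omega(\ln|G_i|)\to\infty$. So the map in the first assertion cannot exist. Hence $\mathsf Q(\epsilon)=\infty$ for some $\epsilon>0$, and therefore for all smaller $\epsilon$. ∎

## Appendix D. Related Literature

Balle et al. (2022) and Guo et al. (2022) bound reconstruction from a single private release, and Mukherjee and Lokam (2023) introduce the repeated-query game used here. Cairney-Leeming et al. (2026) establish a dimension-dependent transition for reconstruction under concentrated DP. Zhang et al. (2026) analyze repeated Gaussian releases through local Fisher information. Boedihardjo et al. (2024) relate the accuracy of one metric DP release to the geometry of the domain. To our knowledge, these works do not study when the worst-case error becomes finite.

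Our upper bound draws on ideas from outside privacy. On a regular tree, $n\epsilon>h$ is the condition for subcritical percolation (Lyons, 1990). Hiding a path in a random environment is the setting of Arias-Castro et al. (2008). The exponentially decaying probability of following a false branch is familiar from random tree codes and anytime reliability (Sahai and Mitter, 2006). The additional requirement here is a pointwise privacy guarantee on a general hyperbolic space, with arbitrarily little loss in the privacy parameter.

Theorem 6 combines the smoothing method of Christ (1985) and Ricci and Stein (1988) with the likelihood bounds that privacy supplies. The idea of averaging over non-commuting subgroups to separate higher rank from rank one is inspired by Lafforgue (2008). Proposition 8 combines Lemma 9 with the Hilbert sum construction of Dadarlat and Guentner (2003) and the expander obstruction of Gromov (2003).
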